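\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\title{Sharp Asymptotic Error Bounds\\ for Short Boolean Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Jaakkola, Janhunen, Kuusisto, Rankooh and Vilander explain a target attribute by the Boolean formula of length at most $\ell$ that fits the data best. We determine how far the error guarantees for this method can be improved. Suppose there are $k\to\infty$ attributes and $2\le\ell=o(2^k/\ln k)$. For every sample size $n$ we find, up to a factor $1+o(1)$, the worst-case expected error gap of these formulas and the least worst-case excess error that any learner can achieve against them. When $\ell\ln k=o(n)$, both are asymptotic to $\sqrt{\lceil\ell/2\rceil\ln k/(2n)}$. In this range no learner, interpretable or not, beats the worst case of the method even by a constant factor. For $\ell\to\infty$ the lower bounds hold already for uniformly distributed attributes. We then take uniform attributes, a target given by a fixed formula with independent noise of rate $0<\eta<1/2$, and $\ln k\ll n\ll 2^k$. We compute the limiting training and test errors for lengths of order $n/\ln k$, up to the length at which the training error vanishes. If also $n=o(2^{k/2})$, the shortest formulas that fit the data exactly have limiting test error $2\eta(1-\eta)$.
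\end{abstract}

\section{Introduction}

This article concerns the limits of learning with short Boolean formulas. The data consists of $n$ points with Boolean attributes $p_1,\dots,p_k$ and a target attribute $q$. Jaakkola, Janhunen, Kuusisto, Rankooh and Vilander \cite{source} explain $q$ by a formula of length at most $\ell$ with the least empirical error. Following \cite{followup}, we call this the \emph{formula-size method}. Their experiments show that it is competitive with other classifiers, and that it starts to overfit as $\ell$ grows.

The theory in \cite{source} deals with formulas of unrestricted length. It bounds the \emph{expected error gap}, the amount by which the best empirical error underestimates the best true error, by $\frac12\sqrt{2^k/n}$. The length bound is then offered as the remedy for the exponential dependence on $k$. This leaves three questions.
\begin{itemize}
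\item How much of the gap does a length bound remove?
\item Could some other learner, perhaps a black box, have a better guarantee against the best short formula?
\item How do the training and test errors depend on the length?
\end{itemize}

We answer the first two questions together, with the exact leading constant. Let $k\to\infty$ and $2\le\ell=o(2^k/\ln k)$. We prove that the worst-case gap and the minimax excess error are both asymptotic to one explicit function of $\lceil\ell/2\rceil\ln k/n$, at every sample size. For $\ell\to\infty$ and $\ell\ln k=o(n)$ the common value is
\[
(1+o(1))\,\frac12\sqrt{\frac{\ell\ln k}{n}}.
\]
Thus a length bound replaces $2^k$ by $\ell\ln k$ in the estimate of \cite{source}, and neither this term nor the constant $\frac12$ can then be lowered. In the same range the formula-size method is asymptotically optimal among \emph{all} learners. For $\ell\to\infty$ the lower bounds use only independent unbiased attributes, which is what splitting independent continuous attributes at their medians produces.

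We answer the third question for such attributes, when the target is a fixed formula corrupted by independent noise and $\ln k\ll n\ll2^k$. We find the limits of both errors for lengths of order $n/\ln k$, until the training error reaches zero. For $n=o(2^{k/2})$ we also find the asymptotic length and the test error of a shortest formula that fits the data exactly.

All the lower bounds come from one construction. We hide a random formula in noisy data so that each of its leaves carries nearly $\ln k$ nats of information. We then show that the data reveals almost nothing about a new label until the sample is large enough to carry all of this information.

Concerning related work, our upper bounds are standard. They combine counting \cite{occam} with prediction from expert advice \cite{experts}. The resulting constant is known to be tight for worst-case families of experts \cite{experts}, but formulas are a specific and strongly correlated family. For a class of VC dimension $d$, Kontorovich and Pinelis \cite{KP} found the best possible general lower bound on the minimax excess error, namely $(0.16997\ldots+o(1))\sqrt{d/n}$ as $n/d\to\infty$. For short formulas this is too small by a factor of more than $3.4$; see Section~\ref{sec:errors}. The sample bounds of \cite{followup} concern unrestricted formulas, and the computational side of fitting formulas is treated in \cite{tencate}.

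Closest to our construction are the all-or-nothing theorems for noiseless group testing \cite{TAS,NZ}, where the hidden formula is a single disjunction of biased attributes. For fixed $\ell$ our construction is a noisy version of that model. The main new work is for growing $\ell$, which may be exponentially larger than $k$. We borrow from Niles-Weed and Zadik \cite{NZ} the passage from a small divergence to the failure of prediction. Our divergence estimate adapts arguments from channel resolvability \cite{steinberg,HK} to inputs that are only approximately independent.

Lupanov \cite{lupanov} showed that counting gives the right asymptotics for the formula size of almost all total functions. Pippenger \cite{pippenger} extended this to approximations of functions specified on a constant fraction of all inputs. Our training curve is a counterpart of his theorem for sparse random samples. The test error $2\eta(1-\eta)$ under noise of rate $\eta$ was established for shortest interpolating programs by Manoj and Srebro \cite{MS}, and for smallest binary threshold networks by Harel et al.\ \cite{harel}. It does not hold for every description language \cite{ZS}.

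Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:errors} states the bounds on expected errors. Section~\ref{sec:hiding} describes the construction and derives the lower bounds from it. Section~\ref{sec:curves} treats training and test errors. The remaining proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Formulas are built from $\tau=\{p_1,\dots,p_k\}$ with $\neg$, $\wedge$ and $\vee$. As in \cite{source}, the \textbf{size} or \textbf{length} of a formula counts all occurrences of attributes and connectives. Let $\PL_\ell$ be the set of formulas of size at most $\ell$. Such a formula has at most
\[
L:=\lceil \ell/2\rceil
\]
occurrences of attributes. We identify \textbf{types} with vectors $x\in\{0,1\}^k$.

Let $\mu$ be a distribution of pairs $(x,q)\in\{0,1\}^k\times\{0,1\}$. It has \textbf{uniform attributes} if $x$ is uniformly distributed. A \textbf{model} $M$ of size $n$ is a sequence of $n$ points drawn independently from $\mu$. The \textbf{true error} $\err_\mu(\psi)$ is the probability that $\psi(x)\ne q$. The \textbf{empirical error} $\err_M(\psi)$ is the fraction of points of $M$ where this happens. We write $\err_\ell(\mu)$ and $\err_\ell(M)$ for their minima over $\PL_\ell$. The \textbf{formula-size method} returns any $\psi\in\PL_\ell$ with $\err_M(\psi)=\err_\ell(M)$.\footnote{This is the problem defined in Section 2 of \cite{source}. The encoding printed there also limits the evaluation stack to three entries, a restriction that we do not impose.}

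A \textbf{learner} $A$ is any map, possibly randomized, from models to Boolean functions of $x$. Its output need not be short, and it may know $\ell$. Its \textbf{excess error} on $\mu$ is $\E\,\err_\mu(A(M))-\err_\ell(\mu)$. The \textbf{worst-case expected error gap} and the \textbf{minimax excess error} are
\begin{align*}
G(k,\ell,n)&:=\sup_\mu\,\bigl(\err_\ell(\mu)-\E\,\err_\ell(M)\bigr),\\
R(k,\ell,n)&:=\inf_A\sup_\mu\,\bigl(\E\,\err_\mu(A(M))-\err_\ell(\mu)\bigr).
\end{align*}

Limits are taken as $k\to\infty$, with $\ell$ and $n$ depending on $k$, and $a\sim b$ means $a/b\to1$. Information is measured in nats. We write $h$ for the binary entropy, $\KL$ for the Kullback--Leibler divergence and $\kl(a\|b)$ for the divergence between Bernoulli distributions. Pinsker's inequality gives $\kl(a\|b)\ge2(a-b)^2$.

For $\rho\ge0$, let $\Phi(\rho)$ be the largest $\gamma\in[0,\frac12]$ with $\kl(\frac12+\gamma\|\frac12)\le\rho$. By Legendre duality,
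\begin{equation}\label{eq:phi}
\Phi(\rho)=\inf_{\beta>0}\frac{\rho+\ln\cosh(\beta/2)}{\beta}.
\end{equation}
So $\Phi$ is concave, and $\Phi(c\rho)\ge c\,\Phi(\rho)$ for $0\le c\le1$. Also $\Phi(\rho)\sim\sqrt{\rho/2}$ as $\rho\to0$. Finally, $\Phi(\rho)\ge\frac12\sqrt\rho$ for $\rho\le\ln2$, and $\Phi(\rho)=\frac12$ for $\rho\ge\ln2$.

We use four standard facts; see \cite{BLM} for the first two, \cite{shearer} for the third and \cite{CT} for the fourth.
\begin{itemize}
\item[(F1)] If each of $Y_1,\dots,Y_F$ is a sum of $m$ independent centred variables, each confined to an interval of length $c$, then $\E\max_iY_i\le c\sqrt{(m\ln F)/2}$.
\item[(F2)] Let $Q$ be a product distribution of $n$ points, and suppose that changing one point changes $f$ by at most $1/n$. Then $\mathrm{Var}_Qf\le1/(4n)$, and $|\E_Pf-\E_Qf|\le\sqrt{\KL(P\|Q)/(2n)}$ for every $P$.
\item[(F3)] If a random set $S\subseteq[r]$ contains each index with probability $s$, then $\E_SH(X_S\mid Z)\ge s\,H(X_1,\dots,X_r\mid Z)$.
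\item[(F4)] The empirical distribution of $n$ independent draws from a finite distribution $Q$ equals a given $P$ with probability at most $e^{-n\KL(P\|Q)}$.
\end{itemize}

\section{Expected errors of short formulas}\label{sec:errors}

We start with what counting gives. After negations are pushed to the leaves, a formula with $j$ leaves is described by one of at most $4^{j-1}$ trees, $j-1$ binary connectives and $j$ literals. This leaves at most $(16k)^j/8$ possibilities. Hence the number $F$ of functions defined by $\PL_\ell$ satisfies
\begin{equation}\label{eq:count}
\ln F\le L\ln(16k).
\end{equation}
Known arguments, recalled in the Appendix, turn this into the following bounds.

\begin{proposition}\label{prop:upper}
For all $k,n\ge1$ and $\ell\ge2$, both $G(k,\ell,n)$ and $R(k,\ell,n)$ are at most $\Phi(L\ln(16k)/n)$. On every distribution, the excess error of the formula-size method is at most $\sqrt{L\ln(16k)/(2n)}$.
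\end{proposition}

For example, the credit data experiment of \cite{source} has $k=68$, $\ell=6$ and $n=500$, and all these bounds are then below $0.15$. The proposition ignores all correlations between formulas, so one might expect to improve it. Our main result shows that asymptotically this is impossible.

\begin{theorem}\label{thm:main}
Let $k\to\infty$, $\ell\ge2$ and $\ell\ln k=o(2^k)$. For every choice of the sample sizes $n$,
\[
G(k,\ell,n)\sim R(k,\ell,n)\sim\Phi\Bigl(\frac{L\ln k}{n}\Bigr).
\]
If $\ell\to\infty$, this remains true when the suprema range only over distributions with uniform attributes. For $G$, the uniform distribution of $(x,q)$ alone then suffices.
\end{theorem}

Together with Proposition~\ref{prop:upper}, this settles the worst case of the formula-size method whenever the gap tends to zero within the range of the theorem.

\begin{corollary}\label{cor:optimal}
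Let $k\to\infty$, $\ell\ge2$ and $\ell\ln k=o(\min\{n,2^k\})$. Then $G(k,\ell,n)$, $R(k,\ell,n)$ and the worst-case excess error of the formula-size method are all asymptotic to $\sqrt{L\ln k/(2n)}$.
\end{corollary}

The hypothesis $\ell\ln k=o(2^k)$ cannot be weakened to $O(2^k)$. Indeed, the proof of Proposition~\ref{prop:upper} also works with the trivial bound $F\le2^{2^k}$. If $L\ln k\sim2^k$ and $n/2^k\to\infty$, this improves on $\Phi(L\ln k/n)$ by a factor tending to $\sqrt{\ln2}<1$.

The corollary does not follow from general VC lower bounds either. By \eqref{eq:count}, the VC dimension of $\PL_\ell$ is at most $L\log_2(16k)$. So the bound of \cite{KP} gives at most $(0.205+o(1))\sqrt{L\ln k/n}$, whereas the true constant is $1/\sqrt2\approx0.707$.

\section{Hiding a formula in noise}\label{sec:hiding}

Our building block is the tribes function \cite{BL}. A \textbf{gadget} is a formula
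\[
g=\bigvee_{i\le s}\ \bigwedge_{j\le w}X_{i,j}
\]
in $r=sw$ distinct variables, so it has size $2r-1$. The permutations of the variables that preserve $g$ act transitively on them. Let the variables $X=(X_1,\dots,X_r)$ be independent, each true with probability $\theta\in(0,1)$, and put $\pi:=\Pr(g(X)=1)$.

For $\theta=\frac12$ we have $\pi=1-(1-2^{-w})^s$, which increases with $s$ in steps of at most $2^{-w}$. Hence every number in $(0,1)$ can be approached from below by the values $\pi$ of gadgets with $r\to\infty$.

A \textbf{channel} is a pair $\eta_0,\eta_1\in[0,1]$. It defines a bit $Z$ by $\Pr(Z=1\mid X)=\eta_{g(X)}$. The \textbf{mean} and the \textbf{information} of the channel are
\[
\eta:=(1-\pi)\eta_0+\pi\eta_1,\qquad
I:=I(X;Z)=(1-\pi)\,\kl(\eta_0\|\eta)+\pi\,\kl(\eta_1\|\eta).
\]

Now fix a formula $\varphi$. Let $\nu$ be the distribution of types in which the attributes are independent and true with probability $\theta$. We consider data in which $x$ has distribution $\nu$ and $q=\varphi(x)\oplus z$ for a noise bit $z$.
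\begin{itemize}
\item In the \textbf{null distribution} $\mu_0$, the bit $z$ is independent of $x$ and has mean $\eta$.
\item In the \textbf{planted distribution} $\mu_\psi$ of a formula $\psi$, we have $\Pr(z=1\mid x)=\eta_{u}$, where $u=\varphi(x)\oplus\psi(x)$.
\end{itemize}
Since $\psi(x)\ne q$ exactly when $u\ne z$, we have $\err_{\mu_\psi}(\psi)\le\max\{\eta_0,1-\eta_1\}$.

Choose $\psi$ at random, and then draw points independently from $\mu_\psi$. Let $P_N$ be the law of the first $N$ pairs $(x_j,z_j)$, and let $Q_N$ be their law under $\mu_0$. For one further pair $(x,z)$, put
\[
\xi_j:=\Pr(z=1\mid x_1,z_1,\dots,x_j,z_j,x),\qquad \kappa_j:=\E\,\kl(\xi_j\|\eta).
\]
Thus $\kappa_j$ measures what $j$ points reveal about a new noise bit. The sequence $\xi_j$ is a martingale and $\kl(\cdot\|\eta)$ is convex. Together with the chain rule, this gives
\begin{equation}\label{eq:chain}
\kappa_0\le\kappa_1\le\cdots,\qquad \KL(P_N\|Q_N)=\sum_{j<N}\kappa_j.
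\end{equation}

\begin{proposition}\label{prop:hiding}
Fix $g$, $\theta$, $\varphi$ and $\eta\in(0,1)$. Let $k,n\to\infty$, and for each $k$ take a channel with mean $\eta$ and information $I$. Suppose that one of the following holds.
\begin{itemize}
\item[(A)] $\theta=\frac12$, $\ell\to\infty$, $\ell\ln k=o(2^k)$ and $\limsup\frac{nI}{L\ln k}<\frac r{r+5}$.
\item[(B)] $\ell$ is fixed, $r=L$, $\varphi$ is a contradiction and $\limsup\frac{nI}{L\ln k}<1$.
\end{itemize}
Then there is a random $\psi\in\PL_\ell$ for which $\kappa_n=o(L\ln k/n)$.
\end{proposition}

The proof in the Appendix has three steps. First, we cut the set of types into about $L/r$ cells that are cheap to tell apart, while keeping many attributes almost independent inside each cell. Subcubes do not suffice for this when the cells are very small, so we shift some attributes by a fixed function of others. Second, we place a copy of $g$ on randomly chosen attributes in each cell. Third, we use the symmetry of $g$ to show that no subset of its inputs can be detected earlier than the whole set.

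The following lemma converts the proposition into statements about errors.

\begin{lemma}\label{lem:use}
Let $\psi\in\PL_\ell$ be random, and let $M$ have size $n$.
\begin{itemize}
\item[(i)] Under $\mu_0$ we have $\E\,\err_\ell(M)\le\max\{\eta_0,1-\eta_1\}+\sqrt{\kappa_n/2}$.
\item[(ii)] If $\eta=\frac12$, the expected true error of every learner on $\mu_\psi$, averaged over $\psi$, is at least $\frac12-\sqrt{\kappa_n/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Under $P_n$, the expectation of $\err_\ell(M)$ is at most that of $\err_M(\psi)$, which is at most $\max\{\eta_0,1-\eta_1\}$. By \eqref{eq:chain}, $\KL(P_n\|Q_n)\le n\kappa_n$. So (i) follows from (F2).

For (ii), predicting $q$ is the same as predicting $z$. Any prediction errs with probability at least $\E\min\{\xi_n,1-\xi_n\}=\frac12-\E|\xi_n-\frac12|$. Pinsker's and Jensen's inequalities give $\E|\xi_n-\frac12|\le\sqrt{\kappa_n/2}$.
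\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Proposition~\ref{prop:upper} and the concavity of $\Phi$. For the lower bounds, we may pass to subsequences and assume that $\ell$ is fixed or tends to infinity. Put
\[
n':=\max\{n,\lceil L\log_2k\rceil\},\qquad \rho:=L\ln k/n'\le\ln2.
\]
Then $n'\to\infty$ and $\Phi(\rho)\sim\Phi(L\ln k/n)$, since both sides are $\frac12-o(1)$ when $n'\ne n$.

Fix $\delta\in(0,1)$, and let $\varphi$ be a contradiction. If $\ell\to\infty$, take $\theta=\frac12$ and a gadget with
\[
\frac r{r+5}>1-\delta,\qquad 1-\delta\le\frac\pi{1-\pi}\le1.
\]
If $\ell$ is fixed, take the conjunction of $r=L$ variables and $\theta=2^{-1/L}$, so that $\pi=\frac12$. In both cases let
\[
\gamma:=\Phi((1-\delta)\rho),\qquad \eta_1:=\frac12+\gamma,\qquad \eta_0:=\frac12-\frac{\pi}{1-\pi}\,\gamma .
\]
This channel has mean $\frac12$, and $I\le\kl(\frac12+\gamma\|\frac12)\le(1-\delta)\rho$. So Proposition~\ref{prop:hiding} applies to the sample size $n'$. It gives $\kappa_n\le\kappa_{n'}=o(\rho)$, and hence $\sqrt{\kappa_n}=o(\Phi(\rho))$. Moreover,
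\[
\err_\ell(\mu_\psi)\le\max\{\eta_0,1-\eta_1\}\le\tfrac12-(1-\delta)\gamma\le\tfrac12-(1-\delta)^2\Phi(\rho).
\]

Lemma~\ref{lem:use}(ii) now shows that every learner has excess error at least $((1-\delta)^2-o(1))\Phi(\rho)$ on some $\mu_\psi$. Since $\err_\ell(\mu_0)=\frac12$, Lemma~\ref{lem:use}(i) gives the same lower bound on the gap of $\mu_0$. When $\theta=\frac12$, each $\mu_\psi$ has uniform attributes and $\mu_0$ is the uniform distribution. As $\delta$ was arbitrary, the theorem follows.
\end{proof}

\section{Overfitting and formula length}\label{sec:curves}

We next consider data that does have a short explanation. Throughout this section, $\varphi$ is a fixed formula and $0<\eta<\frac12$. The distribution $\mu$ has uniform attributes, and $q$ is $\varphi(x)$ flipped independently with probability $\eta$.

\begin{theorem}\label{thm:curves}
Let $k\to\infty$, $n/\ln k\to\infty$ and $n=o(2^k)$. Suppose that $L\ln k/n\to\rho$ with $0<\rho\le h(\eta)$, and define $D\in[0,\eta)$ by $h(D)=h(\eta)-\rho$. With probability tending to $1$, every $\psi\in\PL_\ell$ of least empirical error satisfies
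\[
\err_M(\psi)=D+o(1),\qquad
\err_\mu(\psi)=\eta+(\eta-D)\,\frac{1-2\eta}{1-2D}+o(1).
\]
\end{theorem}

The first limit is the distortion-rate function of the noise. In other words, formulas memorize noise as efficiently as any code with the same number of codewords. The second limit gives the price of this on new data.

The implementation in \cite{source} breaks ties in favour of shorter formulas. Its objective therefore selects a shortest exact fit as soon as $\ell$ permits one. The next result describes this case.

\begin{theorem}\label{thm:exact}
Let $k\to\infty$, $n/\ln k\to\infty$ and $n=o(2^{k/2})$. With probability tending to $1$, some formula has empirical error $0$, and every shortest such formula has size $(2h(\eta)+o(1))\,n/\ln k$ and true error $2\eta(1-\eta)+o(1)$.
\end{theorem}

As an illustration, take $\eta=0.1$. At length about $0.25\,n/\ln k$, the training error has fallen to $0.05$ and the test error has risen to about $0.144$. At length about $0.65\,n/\ln k$, the training error vanishes and the test error reaches $0.18$. Under the assumptions of Theorem~\ref{thm:exact} and with ties broken by length, it stays there however far the length bound is raised.

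\section{Conclusion}

For $k\to\infty$ and $2\le\ell=o(2^k/\ln k)$, the counting bound on the expected error gap of short formulas is asymptotically exact, and it is also the best guarantee available to any learner. When also $\ell\ln k=o(n)$, the formula-size method attains this guarantee. In this range, a short explanation costs nothing to first order in the worst-case excess error.

Our lower bounds are asymptotic, and we make no claim about their accuracy for data sets as small as those of \cite{source}. We also leave open the exact values of $G$ and $R$ when $\ell\ln k$ has order $2^k$, and whether the formula-size method itself is minimax when $\ell\ln k$ has order $n$.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
Fix $\mu$ and $\beta>0$, and put $v:=\err_\ell(\mu)$. Since $p_1,\neg p_1\in\PL_\ell$, we have $v\le\frac12$. Every $\psi\in\PL_\ell$ satisfies $\E e^{-\beta n\,\err_M(\psi)}\le(1-v+ve^{-\beta})^n$. Summing over the $F$ functions and applying Jensen's inequality gives
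\[
v-\E\,\err_\ell(M)\le\frac1\beta\Bigl(\frac{\ln F}n+\beta v+\ln(1-v+ve^{-\beta})\Bigr).
\]
For $v\le\frac12$, the derivative in $v$ of the expression in parentheses is at least $\beta-2\tanh(\beta/2)\ge0$. Its value at $v=\frac12$ is $(\ln F)/n+\ln\cosh(\beta/2)$. Now \eqref{eq:phi} and \eqref{eq:count} give the bound on $G$.

For $R$, process the points in order. Give each of the $F$ functions the weight $e^{-\beta m}$, where $m$ is its number of mistakes so far. For a type $x$, let $w$ be the fraction of the total weight on functions true at $x$, and put
\[
A_1:=\tfrac1\beta\ln(w+(1-w)e^{-\beta}),\qquad A_0:=\tfrac1\beta\ln(1-w+we^{-\beta}).
\]
Both lie in $[-1,0]$. Predict $1$ with probability $(1+A_1-A_0)/2$. Whatever the label $q$ is, the probability of a mistake plus $A_q$ equals $(1+A_0+A_1)/2$. By the concavity of the logarithm, this is at most $\frac1\beta\ln\cosh(\beta/2)$.

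The terms $A_q$ telescope, and their sum over the $n$ rounds is at least $-n\,\err_\ell(M)-(\ln F)/\beta$. So the expected fraction of mistakes is at most
\[
\err_\ell(M)+\frac1\beta\Bigl(\frac{\ln F}{n}+\ln\cosh(\beta/2)\Bigr).
\]
Let the learner output the randomized classifier of a uniformly chosen round. Since $\E\,\err_\ell(M)\le v$, the bound on $R$ follows from \eqref{eq:phi} and \eqref{eq:count}.

Finally, if $\hat\psi$ is the output of the formula-size method, then (F1) gives
\[
\E\,\err_\mu(\hat\psi)-v\le\E\max_{\psi\in\PL_\ell}\bigl(\err_\mu(\psi)-\err_M(\psi)\bigr)\le\sqrt{\frac{\ln F}{2n}}.\qedhere
\]
\end{proof}

\subsection{Results required for the proof of Proposition~\ref{prop:hiding}}

Choose $r$ disjoint groups of $K$ attributes, written $p_{i,j}$ with $i\in[r]$ and $j\in[K]$. We call them the \textbf{grouped attributes}. For $a\in[K]^r$ and a type $x$, let $x[a]\in\{0,1\}^r$ list the values of $p_{1,a_1},\dots,p_{r,a_r}$.

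A nonempty set $C$ of types is \textbf{$\varepsilon$-regular} if, for every assignment of values to at most $2r$ grouped attributes, its probability under $\nu(\cdot\mid C)$ is between $1-\varepsilon$ and $1+\varepsilon$ times its probability under $\nu$.

Given a partition $\mathcal C$ of the types into cells, choose $a^C\in[K]^r$ independently and uniformly for each cell $C$. The \textbf{hidden function} of $\mathcal C$ is
\[
\psi(x):=\varphi(x)\oplus g(x[a^C])\qquad\text{for }x\in C.
\]

\begin{lemma}\label{lem:divergence}
There is a constant $c$, depending only on $g$, $\theta$ and $\eta$, with the following property. Let $K\ge2$ and $0\le\varepsilon\le\frac13$. Suppose that every cell $C\in\mathcal C$ is $\varepsilon$-regular and satisfies $N\nu(C)\,I\le r\ln K$. Then, for the hidden function of $\mathcal C$,
\[
\KL(P_N\|Q_N)\le c\,|\mathcal C|\,\bigl(\sqrt{\ln K}+\varepsilon\ln K\bigr).
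\]
\end{lemma}

\begin{proof}
Implied constants depend only on $g$, $\theta$ and $\eta$. For $v\in\{0,1\}^r$, $z\in\{0,1\}$ and $S\subseteq[r]$, define
\[
\lambda(v,z):=\frac{\Pr(Z=z\mid X=v)}{\Pr(Z=z)},\qquad
\lambda_S(v,z):=\frac{\Pr(Z=z\mid X_S=v_S)}{\Pr(Z=z)}.
\]
Let $\alpha:=\max|\lambda-1|$. Then $|\lambda_S-1|\le\alpha$ as well. By Pinsker's inequality, $I\ge2\min\{\pi,1-\pi\}\max_u|\eta_u-\eta|^2$, so $\alpha^2=O(I)$.

Apply (F3) to the image of $S$ under a uniformly random symmetry of $g$. All these images have the same conditional entropy, so $H(X_S\mid Z)\ge\frac{|S|}rH(X\mid Z)$. Since $H(X_S)=\frac{|S|}rH(X)$, we obtain
\begin{equation}\label{eq:shearer}
I_S:=I(X_S;Z)\le\frac{|S|}{r}\,I.
\end{equation}

\medskip\noindent\textbf{Reduction to one cell.}
The likelihood ratio of $P_N$ to $Q_N$ is $\prod_C\Lambda_C$, where
\[
\Lambda_C:=K^{-r}\sum_{a'\in[K]^r}\ \prod_{j:\,x_j\in C}\lambda(x_j[a'],z_j).
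\]
It thus suffices to show that $\E\ln\Lambda_C=O(\sqrt{\ln K}+\varepsilon\ln K)$ for one cell $C$, under the planted law conditioned on $a^C=a$. Put $J:=\{j:x_j\in C\}$, $v_j:=x_j[a]$ and $m:=\E|J|=N\nu(C)$. Then $mI\le r\ln K$ and $m\alpha^2=O(\ln K)$.

Let $\mathcal F$ be the information consisting of $J$ and the pairs $(v_j,z_j)$ with $j\in J$. The bit $z_j$ depends on $x_j\in C$ only through $v_j$. So, given $\mathcal F$, the types $x_j$ with $j\in J$ are independent with laws $\nu(\cdot\mid C,\,x[a]=v_j)$. Therefore
\begin{equation}\label{eq:cond}
\E(\Lambda_C\mid\mathcal F)=K^{-r}\sum_{a'}\prod_{j\in J}\lambda^{a'}(v_j,z_j),
\end{equation}
where $\lambda^{a'}(v,z):=\E_\nu(\lambda(x[a'],z)\mid C,\,x[a]=v)$.

\medskip\noindent\textbf{The effect of approximate independence.}
Fix $a'$ and let $S:=\{i:a'_i=a_i\}$. Write $\lambda^{a'}=\lambda_S(1+\Delta_{a'})$. Where $\lambda_S=0$ we also have $\lambda^{a'}=0$, and there we set $\Delta_{a'}=0$.

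By regularity, the conditional law of the coordinates of $x[a']$ outside $S$ has a density in $[1-3\varepsilon,1+3\varepsilon]$ with respect to the law of the corresponding coordinates of $X$. Hence
\[
|\lambda^{a'}-\lambda_S|\le3\varepsilon\,\E\bigl(|\lambda(X,z)-\lambda_S(v,z)|\bigm|X_S=v_S\bigr)\le6\varepsilon\min\{\lambda_S,\alpha\}.
\]
If $\alpha<\frac12$, then $\lambda_S>\frac12$. So in all cases
\begin{equation}\label{eq:delta}
|\Delta_{a'}|\le12\varepsilon\alpha.
\end{equation}
Let $\E_0$ denote averaging over a bit $z$ of mean $\eta$, with $v$ fixed. Then $\E_0\lambda^{a'}=\E_0\lambda_S=1$, so $\E_0(\lambda_S\Delta_{a'})=0$. The planted mean of $\Delta_{a'}$ given $v$ is therefore
\[
\E_0(\lambda\Delta_{a'})=\E_0((\lambda-\lambda_S)\Delta_{a'})\le24\varepsilon\alpha^2.
\]
Put $W:=\max_{a'}\sum_{j\in J}\Delta_{a'}(v_j,z_j)$. Condition on $J$, apply (F1) with \eqref{eq:delta}, and average over $J$ using Jensen's inequality. This gives
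\begin{equation}\label{eq:W}
\E W\le24\varepsilon\alpha^2m+12\varepsilon\alpha\sqrt{2mr\ln K}=O(\varepsilon\ln K).
\end{equation}

\medskip\noindent\textbf{The main term.}
Let $Y_S:=\sum_{j\in J}\ln\lambda_S(v_j,z_j)$, which is almost surely finite. At most $K^{r-|S|}$ tuples $a'$ agree with $a$ exactly on $S$. Jensen's inequality, \eqref{eq:cond} and $1+\Delta\le e^\Delta$ therefore give
\begin{equation}\label{eq:split}
\E\ln\Lambda_C\le r\ln2+\E\max_S\bigl(Y_S-|S|\ln K\bigr)+\E W.
\end{equation}

Write $\eta_{S,v}:=\Pr(Z=1\mid X_S=v_S)$. Given $v$, the planted mean of $\ln\lambda_S$ is
\[
\kl(\eta_{g(v)}\|\eta)-\kl(\eta_{g(v)}\|\eta_{S,v}).
\]
Both divergences are nonnegative, and their averages over $v$ distributed as $X$ are $I$ and $I-I_S$. By regularity and \eqref{eq:shearer},
\[
\E Y_S\le m\bigl((1+\varepsilon)I-(1-\varepsilon)(I-I_S)\bigr)\le m(I_S+2\varepsilon I)\le|S|\ln K+2\varepsilon r\ln K.
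\]

Next, $Y_S$ is a sum of $N$ independent terms, each vanishing outside $C$. Using regularity and the inequality $y\ln^2y\le(y-1)^2$ for $y\ge0$, we get
\begin{align*}
\mathrm{Var}\,Y_S&\le(1+\varepsilon)m\,\E\ln^2\lambda_S(X,Z)\\
&=(1+\varepsilon)m\,\E_X\E_0(\lambda_S\ln^2\lambda_S)\le2m\alpha^2=O(\ln K).
\end{align*}
Consequently,
\[
\E\max_S\bigl(Y_S-|S|\ln K\bigr)\le2\varepsilon r\ln K+\sum_S\sqrt{\mathrm{Var}\,Y_S}=O(\varepsilon\ln K+\sqrt{\ln K}).
\]
Substituting this and \eqref{eq:W} into \eqref{eq:split} completes the proof.
\end{proof}

The second lemma supplies the cells. It uses a small sample space with almost limited independence, in the sense of \cite{NN}.

\begin{lemma}\label{lem:cells}
Fix $r$ and $\varphi$, and let $\nu$ be uniform. Let $k,\ell\to\infty$ with $\ell\ln k=o(2^k)$, and put $K:=\lfloor k/(4r)\rfloor$. For all large $k$ there are grouped attributes and a partition of the types into at most $\ell$ cells with the following properties, for some $\varepsilon=o(1)$.
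\begin{itemize}
\item[(a)] Every cell is $\varepsilon$-regular, and $\varphi$ is constant on it.
\item[(b)] Every cell has probability at most $(2r+10)/\ell$.
\item[(c)] If a function agrees on each cell with some formula of size at most $2r$, then it is defined by a formula in $\PL_\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix integers $b_0$ and $f$ with
\[
(1+1/b_0)^2(2r+8)\le2r+10,\qquad 2^f\ge2b_0^2.
\]
Let $B^*:=\ell/(2r+8)$, and let $d$ be the largest integer with $b_02^d\le B^*$. Put $b:=\lfloor B^*/2^d\rfloor$ and $B:=b2^d$. Then $d\to\infty$, $b_0\le b<2b_0$ and $B\le B^*\le(1+1/b_0)B$.

Since $\ell\ln k=o(2^k)$, we can choose integers $t$ such that
\[
2^t\le k,\qquad 2^t/\ln k\to\infty,\qquad \ell\,2^t=o(2^k).
\]
In particular, $d\le k-t-f$ for large $k$. Divide the attributes into four parts:
\begin{itemize}
\item the \emph{plain} attributes $p_1,\dots,p_{k'}$, where $k':=k-rK-t-f\ge k/2$;
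\item the $rK$ grouped attributes, with value vector $y$;
\item $t$ \emph{seed} attributes, with value vector $\sigma$;
\item $f$ \emph{class} attributes.
\end{itemize}

Choose a function $H:\{0,1\}^t\to\{0,1\}^{rK}$ uniformly at random. There are at most $(2k)^{2r}$ assignments to $2r$ of its coordinates. By Hoeffding's inequality, the frequency of any one of them among the $2^t$ values of $H$ lies outside $(1\pm\varepsilon)4^{-r}$ with probability at most $2\exp(-2^{t+1}\varepsilon^216^{-r})$. So for some $\varepsilon=O(\sqrt{2^{-t}\ln k})=o(1)$ we can fix an $H$ for which all these frequencies lie within $(1\pm\varepsilon)4^{-r}$.

Put $y':=y\oplus H(\sigma)$. Replacing $y$ by $y'$ is a bijection of the types. Each bit of $y'$ is defined by a formula of size $O(t2^t)=O(k^2)$.

We now define the cells. Split the assignments to the class attributes into $b$ classes whose sizes differ by at most one. Let $d_1:=\max\{0,d-k'\}$, so that $d_1\le rK$. A cell is specified by a class, the first $d_1$ bits of $y'$ and the first $d-d_1$ plain attributes. There are $B\le\ell$ cells.

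For (a), note that every cell is a disjoint union of sets obtained by fixing $y'$, the plain attributes and the class attributes. On such a set, $\sigma$ is uniform and $y$ is a fixed translate of $H(\sigma)$. So these sets are $\varepsilon$-regular, and hence so are their unions. Since $d-d_1=\min\{d,k'\}\to\infty$, the cells eventually fix all attributes occurring in $\varphi$.

For (b), a class has probability at most $1/b+2^{-f}\le(1+1/b_0)/b$. Hence a cell has probability at most
\[
\frac{1+1/b_0}{B}\le\frac{(1+1/b_0)^2}{B^*}\le\frac{2r+10}{\ell}.
\]

For (c), use for each class a complete decision tree that tests first the $d_1$ bits of $y'$ and then the $d-d_1$ plain attributes. Put the formulas of the cells at its leaves. Translate a node testing $\chi$ as $(\chi\wedge\psi_1)\vee(\neg\chi\wedge\psi_0)$. A plain test adds $6$ to the size, and a test of $y'$ adds $O(k^2)$. Tests of $y'$ occur only if $d_1>0$, and then each tree has fewer than $2^{d_1}\le2^{d-k/2}$ of them. Their total cost is thus $o(B)$. Selecting among the $b$ trees by the class attributes adds $O(1)$. The total size is at most
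\[
(2r+6)B+o(B)+O(1)\le(2r+8)B\le\ell
\]
for large $k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hiding}}

\begin{proof}
Fix $\delta>0$ so small that the strict inequality in (A) or (B) still holds with $N:=\lceil(1+\delta)n\rceil$ in place of $n$.

In case (A), take the partition of Lemma~\ref{lem:cells}. On each cell, the hidden function agrees with a copy of $g$ or of $\neg g$, which has size at most $2r$. So it is defined by a formula in $\PL_\ell$. Since $\ell\sim2L$ and $\ln K\sim\ln k$, for large $k$ every cell satisfies
\[
N\nu(C)\,I\le\frac{(2r+10)NI}{\ell}\le r\ln K.
\]

In case (B), take a single cell, $K:=\lfloor k/r\rfloor$ and $\varepsilon:=0$. The hidden function has size $2L-1\le\ell$, and $NI\le r\ln K$ for large $k$.

In both cases Lemma~\ref{lem:divergence} gives $\KL(P_N\|Q_N)=o(L\ln k)$. By \eqref{eq:chain},
\[
\delta n\,\kappa_n\le(N-n)\kappa_n\le\KL(P_N\|Q_N),
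\]
and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curves}}

\begin{proof}
The assumptions imply $\ell\to\infty$ and $\ell\ln k=o(2^k)$. We first bound the training error from above. Fix $D'\in(D,\eta)$, and put $\pi^*:=(\eta-D')/(1-2D')$. For a gadget with $\theta=\frac12$ and $\pi\le\pi^*$, let
\[
\eta_0:=D',\qquad \eta_1:=D'+(\eta-D')/\pi\ge1-D'.
\]
As $\pi\to\pi^*$, we have $\eta_1\to1-D'<1$. So for $\pi$ near $\pi^*$ this is a channel with mean $\eta$, and its information tends to $h(\eta)-h(D')<\rho$. Hence we can fix a gadget with $I<\rho\,r/(r+5)$.

The null distribution is now $\mu$, and Proposition~\ref{prop:hiding}(A) gives $\kappa_n=o(1)$. By Lemma~\ref{lem:use}(i), $\E\,\err_\ell(M)\le D'+o(1)$. Since $D'$ was arbitrary, the variance bound in (F2) shows that with probability tending to $1$,
\begin{equation}\label{eq:train}
\err_\ell(M)\le D+o(1).
\end{equation}

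Next fix any $\psi\in\PL_\ell$. Put $u_j:=\varphi(x_j)\oplus\psi(x_j)$ and $z_j:=\varphi(x_j)\oplus q_j$. The pairs $(u_j,z_j)$ are independent, with a common product law $Q_\psi$ whose marginals have means $\pi_\psi:=\Pr(\psi(x)\ne\varphi(x))$ and $\eta$. Let $P_\psi$ be their empirical distribution, which has at most $(n+1)^4$ possible values. By (F4), \eqref{eq:count} and a union bound, with probability tending to $1$ all $\psi\in\PL_\ell$ satisfy
\begin{equation}\label{eq:types}
\KL(P_\psi\|Q_\psi)\le\frac{\ln F+5\ln(n+1)}n\le\rho+o(1).
\end{equation}

Let $(U,V)$ have law $P_\psi$, with means $\hat\pi$ and $\hat\eta$. The mean of $U\oplus V$ is $\hat e:=\err_M(\psi)$. We have
\begin{align*}
\KL(P_\psi\|Q_\psi)&\ge I(U;V)+\kl(\hat\pi\|\pi_\psi)\\
&=h(\hat\eta)-h(\hat e)+I(U;U\oplus V)+\kl(\hat\pi\|\pi_\psi).
\end{align*}
The number $\hat\eta$ does not depend on $\psi$ and tends to $\eta$ in probability. So \eqref{eq:types} and $\rho=h(\eta)-h(D)$ yield
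\[
\bigl(h(D)-h(\hat e)\bigr)+I(U;U\oplus V)+\kl(\hat\pi\|\pi_\psi)\le o(1).
\]

If $\psi$ has least empirical error, then by \eqref{eq:train} the first term is at least $-o(1)$. The other two are nonnegative, so all three are $o(1)$. It follows that $\hat e=D+o(1)$ and $\pi_\psi=\hat\pi+o(1)$. By Pinsker's inequality, the law of $(U,U\oplus V)$ is within $o(1)$ of the product of its marginals. Thus $\eta=\hat\pi(1-D)+(1-\hat\pi)D+o(1)$, which gives
\[
\pi_\psi=\frac{\eta-D}{1-2D}+o(1).
\]
Since $\err_\mu(\psi)=\eta+(1-2\eta)\pi_\psi$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

We first show that a small fraction of mistakes is cheap to repair.

\begin{lemma}\label{lem:repair}
There is an absolute constant $c$ such that the following holds for each fixed $\delta\in(0,\frac14]$. Under the assumptions of Theorem~\ref{thm:exact}, with probability tending to $1$, for every set $E$ of at most $\delta n$ points of $M$ there is a formula of size at most $c\,\delta\ln(1/\delta)\,n/\ln k$ that is true on $E$ and false on the other points of $M$.
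\end{lemma}

\begin{proof}
Since $n=o(2^{k/2})$, the points have distinct types with probability tending to $1$. Let $t:=\lfloor\frac14\log_2k\rfloor$, and choose $d$ so that $m:=n2^{-d}$ lies in $[t/\delta,2t/\delta)$. For large $k$ we have $0\le d\le k/2$. Divide the points into $2^d$ cells according to the first $d$ attributes.

Call a cell \emph{good} if it has at most $2m$ points and the following holds for all disjoint sets $A,A'$ of its points with $|A|\le t$. One of the last $k-d$ attributes is true on $A$ and false on at least half of $A'$, and it is false on all of $A'$ if $|A'|\le t$.

For fixed $A$ and $A'$, each of these attributes works independently with probability at least $2^{-2t}\ge k^{-1/2}$. By a Chernoff bound and a union bound, a cell is therefore bad with probability at most
\[
e^{-m/3}+3^{2m}e^{-\sqrt k/2}=k^{-\Omega(1)}.
\]
The number of points in a cell has second moment at most $(m+1)^2$. By the Cauchy--Schwarz inequality, the expected number of points in bad cells is $nk^{-\Omega(1)}$. So with probability tending to $1$ this number is $o(n/\ln k)$.

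Now let $E$ be given. In a bad cell with $j$ points, a decision tree separating the points yields a suitable formula of size $O(j+1)$. In a good cell with $j$ points of $E$, split these points into $\lceil j/t\rceil$ sets $A$ of size at most $t$. For each $A$, repeated halving gives a conjunction of $O(\ln(1/\delta))$ attributes that is true on $A$ and false on all points of the cell outside $E$. Take the disjunction of these conjunctions, or a contradiction if $j=0$.

Combine the cells by a decision tree on the first $d$ attributes. The total size is
\[
O\bigl((\delta n/t+2^d)\ln(1/\delta)\bigr)+o(n/\ln k),
\]
with an absolute implied constant. Since $2^d\le\delta n/t$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $\ell_0:=\lceil2h(\eta)n/\ln k\rceil$ and fix $\delta\in(0,\frac14]$. By Theorem~\ref{thm:curves} with $\rho=h(\eta)$, with probability tending to $1$ some $\psi\in\PL_{\ell_0}$ makes at most $\delta n$ mistakes. Lemma~\ref{lem:repair} provides formulas $\chi_1$ and $\chi_0$ that select, within $M$, exactly its false negatives and its false positives. Then $(\psi\vee\chi_1)\wedge\neg\chi_0$ has empirical error $0$ and size at most
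\[
\ell_0+2c\,\delta\ln(1/\delta)\,n/\ln k+3.
\]

Since $\delta$ was arbitrary, there is a sequence $\ell_1\sim\ell_0$ such that $\err_{\ell_1}(M)=0$ with probability tending to $1$. On this event, every shortest exact fit minimizes the empirical error over $\PL_{\ell_1}$. By Theorem~\ref{thm:curves} with $D=0$, its true error is
\[
\eta+\eta(1-2\eta)+o(1)=2\eta(1-\eta)+o(1).
\]
Finally, for each fixed $\delta\in(0,1)$, Theorem~\ref{thm:curves} with $\rho=(1-\delta)h(\eta)$ has $D>0$. So with probability tending to $1$, no formula of size at most $(1-\delta)\ell_0$ fits the data exactly.
\end{proof}

\end{document}
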